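# One Private Query Is Enough: Persuading Every Receiver Through Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many simulations of a receiver does a sender need in order to persuade her as well as if her belief were known? We study this question in the oracle model of Harris, Immorlica, Lucier and Slivkins. Take any persuasion game with $A$ actions in which the receiver has a unique best action in each state, and suppose that her unknown belief gives every state probability at least $\mu$.

We give a polynomial-time policy that makes $O(A^5\log^2(A/\epsilon\mu))$ simulation queries before the state is drawn, and commits to *one* further query afterwards. For every such belief, its recommendations are exactly incentive-compatible and earn a $1-\epsilon$ fraction of the known-belief optimum. The bound depends on neither the payoffs nor the number of receiver types, and the number of states enters only through $\log(1/\mu)$. Any policy with this guarantee needs $\Omega(A+\log(1/\epsilon\mu))$ queries in the worst case. The last query cannot be dropped: without it, there is a game with two states in which every finite number of queries earns nothing.

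## 1 Introduction

In Bayesian Persuasion (BP) [KG11], the best way to disclose information depends on what the receiver already believes. Harris et al. [HILS23] proposed that a sender who does not know this belief may consult a *simulation oracle*, which reports how the receiver would react to a given message. They optimize the sender's queries for a given budget and a given prior over receiver types. Their polynomial-time results concern two actions, and their algorithms for general games take exponential time.

They also make a curious observation. If the sender can commit to a query that depends on the state, then in a binary game one query can serve three types rather than two [HILS23, Theorem 6.5]. We show that this is an instance of a general phenomenon. After a short preparation, a single randomized query of this kind serves a whole continuum of types, with any number of states and actions.

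**Motivation.** Simulation is costly, and state spaces are large. A product with $n$ binary features has $2^n$ states, although its buyer may have only a few options. Estimating her belief state by state is then infeasible. Estimation may also be inadequate, because optimal persuasion leaves the receiver indifferent and a small error can change her action. We ask whether simulation can avoid both difficulties.

**Our model.** The sender knows the utilities but not the receiver's belief. She first makes *public* queries, as in the main model of [HILS23]. She then commits to a randomized procedure that sees the state, makes *private* queries, and recommends an action. Her benchmark is what she could earn if she knew the belief.

**Our results.** Our main result, Theorem 4.1, attains a $1-\epsilon$ fraction of this benchmark with $O(A^5\log^2(A/\epsilon\mu))$ public queries and one private query. With $d$ states, $\mu=1/\mathrm{poly}(d)$, and fixed $A$ and $\epsilon$, this is $O(\log^2 d)$ queries. The policy uses no prior over types. Yet for every prior over the beliefs we allow, it is nearly optimal among all querying policies, whatever their budget or oracle.

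The private query is necessary (Theorem 5.1). The total number of queries is optimal up to a polynomial (Theorem 5.2), and our one assumption on the receiver's payoffs cannot be removed (Proposition 5.3). Finally, under the margin assumption used in earlier work, polylogarithmically many public queries suffice on their own (Theorem 6.1).

The main idea is to adjust the distribution so that it fits the measurements. The sender measures a few statistics of the belief approximately. She then finds a slight reweighting of the states under which these measurements are *exactly* right. The weights depend on the unknown belief, so she cannot compute them. However, one query lets her randomize with exactly the required probabilities.

### 1.1 Related Work

**Persuasion with an unknown belief.** Besides [HILS23] and its binary-action revision [HILS25], the closest work is by Li and Lin [LL25, LL26], who learn a belief from the receiver's actions in repeated play. They also assume a floor on probabilities and unique best actions. In addition, they assume that each action is best by a margin at some belief. They estimate all $d-1$ probability ratios by binary search, and then make the policy robust, in the spirit of [ZIX21]. Read as a querying policy, their method uses a number of queries that is at least linear in $d$ and diverges as the margin vanishes. Our Lemma 3.2 extends their comparison of two states to weighted sets of states.

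When utilities are also unknown, exponential lower bounds apply [BBC+24]. Vurankaya and Topcu [VT26] learn to persuade a binary-action receiver who has an unknown private signal.

**Randomized implementation.** Dughmi and Xu [DX16] persuade using samples from the prior that are drawn after the state is seen, and obtain approximate incentive-compatibility. Exact sampling with unknown probabilities was used to obtain exact incentive-compatibility in mechanism design by [DHKN21]. Our sampler combines random thresholds (see, e.g., [BMV21]) with the classical representation of polynomials by ridge functions [Pin15].

**Optimization.** We use the dual of the persuasion program (see, e.g., [DNPW19]), facial reduction [BW81], the center-of-gravity method [Grü60, BV04], and barycentric spanners [AK08]. One of our lower bounds adapts the divide-and-conquer bound for semilinear graphs of [BCS+21].

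## 2 Model and Preliminaries

**Bayesian Persuasion.** There are finite sets $\Omega$ of $d$ states and $\mathcal A$ of $A\ge2$ actions. The sender's utility is $u_S:\Omega\times\mathcal A\to\mathbb R_{\ge0}$, and the receiver's is $u_R:\Omega\times\mathcal A\to\mathbb R$. The state is drawn from the receiver's belief $p$. The sender knows only that $p$ lies in $\Delta_\mu=\{p\in\Delta(\Omega):p_\omega\ge\mu\ \forall\omega\}$.

**Assumption 2.1.** *In each state $\omega$, the receiver has a unique best action $b(\omega)$.*

This holds for generic payoffs. It requires no quantitative gap, and it allows weakly dominated actions.

Let $D=A(A-1)$, and index $\mathbb R^D$ by ordered pairs of distinct actions. The vector $\phi(\omega,a)\in\mathbb R^D$ has entry $u_R(\omega,a)-u_R(\omega,c)$ at each pair $(a,c)$ and is zero elsewhere. For a nonnegative measure $y$ on $\Omega\times\mathcal A$, put
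$$U(y)=\sum_{\omega,a}y(\omega,a)\,u_S(\omega,a),\qquad \Phi(y)=\sum_{\omega,a}y(\omega,a)\,\phi(\omega,a).$$
Call $y$ *obedient* if $\Phi(y)\ge0$. Recommendations are *Bayesian incentive-compatible* (BIC) if the joint law of the state and the recommendation is obedient. As usual, an indifferent receiver obeys. For $q\in\mathbb R^\Omega_{\ge0}$, define
$$\mathrm{OPT}(q)=\max\Big\{U(y):\ y\text{ obedient},\ \sum_a y(\omega,a)\le q_\omega\ \ \forall\omega\Big\}.$$
Unused mass can be placed on the pairs $(\omega,b(\omega))$ without harming obedience or utility. Hence $\mathrm{OPT}(p)$ is the value of persuasion when $p$ is known. The function OPT is monotone and positively homogeneous.

**Simulation Oracle.** The receiver's response to a message depends only on the message's likelihood in each state, up to scale. We can therefore write the queries of [HILS23] as follows.

**Definition 2.2** (Simulation Query)**.** *A query is a nonzero vector $x\in\mathbb R_{\ge0}^\Omega$. The oracle returns an action maximizing $\sum_\omega x_\omega p_\omega u_R(\omega,a)$. Ties are broken by a priority order on actions, which the query may specify.*

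> **Protocol: Bayesian Persuasion with Public and Private Queries**
> 1. The sender adaptively makes public queries.
> 2. She announces, and commits to, a randomized procedure for Step 3.
> 3. The state $\omega\sim p$ is drawn. The procedure sees $\omega$, makes private queries, and outputs a message.
> 4. The receiver acts. She knows $p$, the public history, the procedure and the message.

**Definition 2.3** (Universal Policy)**.** *A policy whose messages are recommendations is* $\epsilon$-universal *if, for every $p\in\Delta_\mu$, it is BIC after each public history that can arise under $p$, and its expected utility is at least $(1-\epsilon)\mathrm{OPT}(p)$.*

Given $p$ and the public history, any procedure induces an ordinary messaging policy. So no policy earns more than $\mathrm{OPT}(p)$, whatever oracle and messages it uses. All our query bounds hold on every execution.

## 3 What Can One Query Do?

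### 3.1 Two Actions

With two actions, one private query makes public queries unnecessary.

**Proposition 3.1.** *Let $\mathcal A=\{0,1\}$ and $u_S(\omega,a)=a$. Number the states $1,\dots,d$ so that $u_R(\omega,1)-u_R(\omega,0)$ is nonincreasing. There is a policy with one private query and no public query that is BIC and earns exactly $\mathrm{OPT}(p)$ for every $p\in\Delta(\Omega)$.*

The sender simulates a cutoff policy whose cutoff falls at a random point within the realized state. She then recommends whatever the simulated receiver does. The policy uses only the order of the states, so it also covers the model of [HILS25], in which types affect utilities.

### 3.2 Many Actions

If $b$ is constant, then recommending it is optimal. Otherwise, fix states $r,r'$ with $b(r)\neq b(r')$, and write
$$q=p/p_r,\qquad\text{so that}\qquad q_\omega\ge\mu\quad\text{and}\quad\sum_\omega q_\omega\le 1/\mu .$$
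The *anchor* of a state $\omega$ is $r$ if $b(\omega)\ne b(r)$, and $r'$ otherwise. On suitable sets of states, the oracle performs exact linear comparisons.

**Lemma 3.2** (Threshold Tests)**.** *There is a partition of $\Omega$ into at most $2A$* classes*, computable from $u_R$, with the following property. The states of each class share an anchor $\rho$. For any $w\ge0$ supported on the class and any $t>0$, one query compares $\langle w,p\rangle/p_\rho$ with $t$, with an arbitrary outcome at equality. Consequently, $O(\log(1/\delta\mu))$ queries estimate $\langle w,p\rangle/p_\rho$ and $\langle w,q\rangle$ to relative error $\delta$.*

A *ratio at $\omega$* is either $1/q_\omega$, or $\langle w,q\rangle/q_\omega$ for a known $w\ge0$ supported on the class of $\omega$.

**Lemma 3.3** (Unbiased Ratios)**.** *Let $z$ be a ratio at $\omega$ and let $0<\eta\le1/2$. With $O(\log(A/\eta\mu))$ public queries, the sender obtains a number $\hat z$ and a randomized procedure that makes at most one query. The procedure's output $Z$ satisfies $\mathbb E Z=z$ exactly, and $|Z-\hat z|\le\eta\hat z$ always.*

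The proof expands the ratio as a series of powers of linear forms that the oracle can test. It then samples one term and one threshold.

## 4 Universal Querying Policies

**Theorem 4.1.** *Under Assumption 2.1, for every $\epsilon\in(0,1)$ there is an $\epsilon$-universal policy with $O(A^5\log^2(A/\epsilon\mu))$ public queries and at most one private query. This holds however the oracle breaks ties. For rational input, the policy can be implemented in expected polynomial time, given a source of uniform random reals.*

From now on let $\epsilon\le1/7$. We construct a $7\epsilon$-universal policy, and the theorem follows by rescaling $\epsilon$.

### 4.1 Making Measurements Exact

**Lemma 4.2** (Exact Reweighting)**.** *Let $\pi:\Omega\to\mathcal A$. After $O(A^3\log(1/\epsilon\mu))$ public queries, there is a vector $q'$ with the following properties.*

1. *$|q'_\omega-q_\omega|\le\epsilon q_\omega$ for all $\omega$.*
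2. *The sender knows $U(y)$ and $\Phi(y)$ exactly, where $y(\omega,a)=q'_\omega\mathbb 1\{a=\pi(\omega)\}$.*
3. *$q'_\omega=q_\omega$ outside a known set of at most $2A^3$ states. On that set, $q'_\omega/q_\omega-1$ is a sum of three known multiples of ratios at $\omega$. Each of the three terms has absolute value at most $3/\mu^2$.*

The sender does not know $q'$. Property 2 lets her optimize with it nonetheless, and Property 3 lets her implement it.

### 4.2 Choosing What to Measure

We select the rules $\pi$ by a cutting-plane method in the dual space, whose dimension does not depend on $d$. Let $\mathbf 1\in\mathbb R^\Omega$ be the all-ones vector. If $\mathrm{OPT}(\mathbf 1)=0$, then recommending $b(\omega)$ is optimal. Otherwise, rescale $u_S$ so that $\mathrm{OPT}(\mathbf 1)=1$. Then
$$\mu\le\mathrm{OPT}(q)\le1/\mu. \tag{1}$$

Let $E$ be the set of pairs $(\omega,a)$ to which some obedient measure gives positive mass. Let $I$ be the set of coordinates $j$ with $\Phi(y)_j>0$ for some obedient $y$. Let $W\subseteq\mathbb R^D$ be spanned by $\phi(E)$ and the unit vectors indexed by $I$. Define
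$$\Lambda=\{\lambda\in W:\lambda_j\ge0\ \ \forall j\in I\},\qquad g_\lambda(\omega)=\max_{a:(\omega,a)\in E}\big[u_S(\omega,a)+\langle\lambda,\phi(\omega,a)\rangle\big],$$
$$P=\{\lambda\in\Lambda: g_\lambda(\omega)\le R\ \ \forall\omega\},\qquad R=\frac1{\epsilon\mu^2},\qquad\gamma=\frac{\epsilon^2\mu^4}2 .$$
The set $P$ is a nonempty polytope (Appendix B.2). Volumes and centroids are taken in its affine hull. The payoffs may make $P$ very elongated, but the analysis uses only ratios of volumes.

> **Algorithm 1** Universal Querying Policy
>
> 1. Set $P_1=P$ and $N=\lceil4D\ln(1/\gamma)\rceil$. For $t=1,\dots,N$:
>    - Let $\lambda_t$ be the centroid of $P_t$. Let $\pi_t(\omega)$ be an action attaining $g_{\lambda_t}(\omega)$.
>    - Apply Lemma 4.2 to $\pi_t$, and call the results $q^t$ and $y^t$. Record the affine function $\ell_t(\lambda)=U(y^t)+\langle\lambda,\Phi(y^t)\rangle$.
>    - If $\ell_t$ is constant on $P$, leave the loop. Otherwise set $P_{t+1}=\{\lambda\in P_t:\ell_t(\lambda)\le\ell_t(\lambda_t)\}$.
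> 2. Write $y=\sum_{t\ge1}\theta_ty^t+y^0$, with variables $\theta_t\ge0$ and $y^0\in\mathbb R^E_{\ge0}$. Find a basic optimal solution of
> $$\max\ U(y)\quad\text{s.t.}\quad\Phi(y)\ge0,\qquad\sum_t\theta_t\le1,\qquad\|y^0\|_1\le\epsilon\mu. \tag{2}$$
> 3. Commit to the procedure of Lemma 4.4 for $y$.

All coefficients of (2) are known exactly. The small reserve $y^0$ is what allows the search to ignore multipliers outside $P$.

**Lemma 4.3.** *The value of (2) is at least $(1-2\epsilon)\mathrm{OPT}(q)$.*

**Lemma 4.4.** *Let $y$ come from a basic feasible solution of (2). After $O(A^5\log(A/\epsilon\mu))$ further public queries, the sender has a procedure with at most one private query under which the joint law of state and recommendation is $p_r\,y/(1+4\epsilon)$, plus nonnegative mass on the pairs $(\omega,b(\omega))$.*

This joint law is obedient, and its value is at least $\frac{1-2\epsilon}{1+4\epsilon}\mathrm{OPT}(p)$. Appendix B completes the proof of Theorem 4.1.

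## 5 Lower Bounds

We first show that public queries cannot replace the private one. The game has a compromise action, a feature known to make persuasion fragile [GHS26].

**Theorem 5.1.** *For each $\delta\in[0,1/2]$, there are a game with two states and three actions satisfying Assumption 2.1, and a distribution over beliefs in $\Delta_{1/3}$, with the following properties. Every belief has $\mathrm{OPT}(p)\ge2/3$. Every policy with $K$ public queries, no private query and any finite message set has expected utility $O(3^K\delta)$.*

At $\delta=0$, no finite number of public queries earns anything. By Theorem 4.1, a constant number of public queries and one private query earn 99% of the optimum, uniformly in $\delta$.

The next two results hold even if all queries are private.

**Theorem 5.2.** *Let $A\ge7$, $\mu\le1/(16A)$ and $\epsilon\le1/9$. There is a game with $A$ actions satisfying Assumption 2.1 in which every $\epsilon$-universal policy makes $\Omega(A+\log(1/\mu)+\log(1/\epsilon))$ queries.*

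For the middle term, a safe recommendation must certify that an unknown point lies on an unknown line. That game has six actions and $\mu=1/\mathrm{poly}(d)$. So $\Omega(\log d)$ queries can be necessary with a fixed number of actions, in contrast to Proposition 3.1.

**Proposition 5.3.** *Without Assumption 2.1, there is no payoff-independent bound on the number of queries needed by a $\frac12$-universal policy, even for $d=A=3$ and $\mu=1/15$.*

## 6 Extension: Public Queries Only

The margin assumption of [LL25] rules out the obstacle in Theorem 5.1. Under it, our method works in the main model of [HILS23], with no commitment to query.

**Theorem 6.1.** *Suppose that Assumption 2.1 holds and that $u_R$ takes values in $[0,1]$. Suppose also that each action is better than all others by at least $\Gamma>0$ at some belief. Then there is an $\epsilon$-universal policy with $O(A^5\log^2(A/\epsilon\mu\Gamma))$ public queries and no private query.*

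For fixed $A$, $\epsilon$ and $\Gamma$, and $\mu=1/\mathrm{poly}(d)$, this is $O(\log^2d)$ queries. Estimating every probability ratio separately takes at least $d-1$.

## 7 Conclusion and Future Work

A sender who can commit to one simulation can recover almost all the value of knowing the receiver's belief, without estimating that belief state by state. The worst-case number of queries needed by a universal policy is polynomially related to $A+\log(1/\epsilon\mu)$.

Several questions remain. The exponents in Theorems 4.1 and 5.2 do not match. Theorem 5.2 concerns recommendations that every belief obeys, and we do not know how many queries could be saved by messages to which different beliefs respond differently. Finally, our exact incentive guarantee relies on an exact oracle, and it would be useful to know what survives under noise.

## A Appendix for Section 3: What Can One Query Do?

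### A.1 Proof of Proposition 3.1

Let $h_i=u_R(i,1)-u_R(i,0)$. For $\tau\in[0,d]$, put
$$x^\tau_i=\min\{1,\max\{0,\tau-i+1\}\},\qquad H(\tau)=\sum_i x^\tau_ip_ih_i .$$
The continuous function $H$ starts at $0$, and is first nondecreasing and then nonincreasing. So $\{H\ge0\}=[0,\tau^*]$ for some $\tau^*$.

In state $\omega$, draw $\tau$ uniformly from $(\omega-1,\omega)$. Query $x^\tau$ with ties going to action $1$, and recommend the answer. Action $1$ is then recommended with probability $\Pr[\tau\le\tau^*]=x_\omega^{\tau^*}$.

Recommendation $1$ is obeyed because $H(\tau^*)\ge0$. If $\tau^*<d$, then $H$ decreases just after $\tau^*$. Hence $h_i<0$ in every state where $0$ can be recommended, and that recommendation is obeyed too.

Finally, suppose a BIC policy recommends $1$ with probabilities $x\in[0,1]^d$. Choose $\tau$ with $\langle x^\tau,p\rangle=\langle x,p\rangle$. Since $h$ is nonincreasing, $H(\tau)\ge\sum_ix_ip_ih_i\ge0$. Thus $\tau\le\tau^*$, and so $\langle x,p\rangle\le\langle x^{\tau^*},p\rangle$. ∎

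### A.2 Proof of Lemma 3.2

Let $\omega$ have anchor $\rho$, and write $b=b(\rho)$. For $c\ne b$, define
$$\kappa_c(\omega)=\frac{u_R(\omega,c)-u_R(\omega,b)}{u_R(\rho,b)-u_R(\rho,c)},\qquad\kappa(\omega)=\max_{c\ne b}\kappa_c(\omega).$$
The denominators are positive by Assumption 2.1. Also $\kappa(\omega)>0$, because $b(\omega)\ne b$. Choose a maximizing $c$ for each state, and group the states by the pair $(\rho,c)$. No class contains its own anchor.

Given $w$ and $t$, query the vector with $x_\rho=t$, with $x_\omega=w_\omega/\kappa(\omega)$ on the class, and with zeros elsewhere. The advantage of $b$ over an action $c$ is a positive multiple of
$$t\,p_\rho-\sum_\omega w_\omega p_\omega\,\kappa_c(\omega)/\kappa(\omega).$$
This is at least $tp_\rho-\langle w,p\rangle$, with equality for the action defining the class. So the answer is $b$ if $\langle w,p\rangle<tp_\rho$, and is not $b$ if $\langle w,p\rangle>tp_\rho$.

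Since $\langle w,p\rangle/p_\rho\in[\mu\|w\|_1,\|w\|_1/\mu]$, bisection gives the stated estimate. If $\rho=r$, this quantity is $\langle w,q\rangle$. If $\rho=r'$, multiply it by an estimate of $p_{r'}/p_r$, which is available because $r'$ has anchor $r$. ∎

### A.3 Proof of Lemma 3.3

The cases $w=0$ and $z=1/q_r=1$ are trivial. Otherwise let $\rho$ be the anchor of $\omega$. Write $z=X/Y$, where $Y=p_\omega/p_\rho$ and $X$ is either $\langle w,p\rangle/p_\rho$ or $p_r/p_\rho$. Let $\delta=\eta/(600A)$. Lemma 3.2 gives estimates $\hat X,\hat Y$ with
$$X=\hat X(1+\xi),\qquad Y=\hat Y(1+\zeta),\qquad|\xi|,|\zeta|\le\delta .$$
Set $\hat z=\hat X/\hat Y$.

**Step 1: available tests.** We claim that there is a known interval $J\subseteq[0,1]$ of length $1/(6A)$ such that, for all $s\in J$ and $|t|\le2\delta$, one query compares $\zeta+s\xi$ with $t$. Let $\chi_\omega$ be the unit vector at $\omega$.

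*Case 1: $X=\langle w,p\rangle/p_\rho$.* Apply Lemma 3.2 with weights $\chi_\omega/\hat Y+sw/\hat X$ and threshold $1+s+t$. Any $J$ works.

*Case 2: $X=p_r/p_\rho$ and $\rho=r$.* Take $\hat X=1$, so that $\xi=0$. Use weights $\chi_\omega/\hat Y$ and threshold $1+t$. Again any $J$ works.

*Case 3: $X=p_r/p_\rho$ and $\rho=r'$.* Here $\omega\ne r$ and $b(\omega)=b(r)=:b$, but $\omega$ and $r$ may lie in different classes. For each action $c$ with $u_R(r',c)>u_R(r',b)$, define the positive numbers
$$\alpha_c=\frac{u_R(r,b)-u_R(r,c)}{u_R(r',c)-u_R(r',b)},\qquad\beta_c=\frac{u_R(\omega,b)-u_R(\omega,c)}{u_R(r',c)-u_R(r',b)}.$$
There is at least one such action, namely $b(r')$. Consider a query supported on $\{r,\omega,r'\}$, with $x_r,x_\omega>0$ and $x_{r'}=1$. All remaining actions are strictly worse than $b$. So the answer is $b$ if
$$H:=\min_c(\alpha_cx_rX+\beta_cx_\omega Y)$$
exceeds $1$, and is not $b$ if $H<1$.

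The function $h(v)=\min_c(\alpha_cv+\beta_c)$ on $v\ge0$ is increasing and unbounded, and has fewer than $A$ linear pieces. As it rises from $h(0)$ to $2h(0)$, a single piece $\alpha v+\beta$ accounts for a rise of at least $h(0)/A$. On that stretch, $h(0)\le\beta\le h(v)\le2h(0)$. Therefore $\alpha v/\beta$ covers an interval $J'\subseteq[0,1]$ of length $1/(2A)$ there. Let $J$ be the middle third of $J'$.

For $s\in J$, choose
$$x_r=\frac{s}{\alpha\hat X(1+s+t)},\qquad x_\omega=\frac1{\beta\hat Y(1+s+t)}.$$
Then $v=x_rX/(x_\omega Y)$ satisfies $\alpha v/\beta=s(1+\xi)/(1+\zeta)$. This is within $3\delta<1/(6A)$ of $s$, so it lies in $J'$. Hence
$$H=x_\omega Y\,h(v)=\frac{1+\zeta+s(1+\xi)}{1+s+t},$$
which proves the claim.

**Step 2: expansion.** We have
$$\frac{1+\xi}{1+\zeta}=1+\sum_{n\ge1}(-1)^{n-1}(\xi\zeta^{n-1}-\zeta^n).$$
With $Q_n(s)=(\zeta+s\xi)^n$, the $n$th term is $(-1)^{n-1}(Q_n'(0)/n-Q_n(0))$.

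Take nodes $s_{n0},\dots,s_{nn}\in J$ with spacing $1/(6An)$, and let $L_{nj}$ be their Lagrange polynomials. Since $\deg Q_n\le n$, the $n$th term equals
$$\sum_{j=0}^nc_{nj}(\zeta+s_{nj}\xi)^n,\qquad\text{where}\quad c_{nj}=(-1)^{n-1}\big(L'_{nj}(0)/n-L_{nj}(0)\big).$$
The nodes lie in $[0,1]$, so both $|L_{nj}(0)|$ and $|L_{nj}'(0)|/n$ are at most $(6An)^n/(j!\,(n-j)!)$. Therefore
$$C_n:=\sum_j|c_{nj}|\le\frac{2(12An)^n}{n!}\le2(33A)^n .$$

**Step 3: the estimator.** Draw $n\ge1$ with probability $2^{-n}$. Then draw $j$ with probability $|c_{nj}|/C_n$, and draw $t$ uniformly from $[-2\delta,2\delta]$. Equality in the test has probability zero, so one query yields $B=\mathbb 1\{\zeta+s_{nj}\xi>t\}$ almost surely. Output
$$Z=\hat z\Big(1+2^nC_n\,\mathrm{sgn}(c_{nj})\cdot4\delta\,nt^{n-1}\big(B-\mathbb 1\{t<0\}\big)\Big).$$
On every execution, $|Z/\hat z-1|\le4n(132A\delta)^n\le528A\delta\le\eta$. Moreover, for $|v|\le2\delta$,
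$$\int_{-2\delta}^{2\delta}nt^{n-1}\big(\mathbb 1\{v>t\}-\mathbb 1\{t<0\}\big)\,dt=v^n .$$
Taking $v=\zeta+s_{nj}\xi$ and using Step 2 gives $\mathbb EZ=\hat z(1+\xi)/(1+\zeta)=z$. ∎

## B Appendix for Section 4: Universal Querying Policies

### B.1 Proof of Lemma 4.2

Let $\psi(\omega)=\big(u_S(\omega,\pi(\omega)),\phi(\omega,\pi(\omega))\big)$. Split each class according to the value of $\pi$. This gives at most $2A^2$ *cells*. Within a cell, the vectors $\psi(\omega)$ are supported on the same $A$ coordinates.

Every finite set of vectors contains a basis of its span in which all members of the set have coefficients in $[-2,2]$. Such a basis can be found in polynomial time [AK08]. Choose one in each cell, and call its states *pivots*. There are at most $2A^3$ pivots. Each pivot $i$ has a known function $f_i:\Omega\to[-2,2]$, supported on its cell, such that
$$\psi(\omega)=\sum_if_i(\omega)\psi(i)\qquad\text{for all }\omega .$$

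Let $f_i^+$ and $f_i^-$ be the positive and negative parts of $f_i$. Both $\langle f_i^+,q\rangle$ and $\langle f_i^-,q\rangle$ are at most $2/\mu$. Estimate them to relative error $\epsilon\mu^2/4$ by Lemma 3.2. This gives a number $M_i$ with $|M_i-\langle f_i,q\rangle|\le\epsilon\mu$. Define
$$q'_i=q_i+M_i-\langle f_i,q\rangle$$
at pivots, and $q'=q$ elsewhere.

Property 1 holds because $q_i\ge\mu$. Property 2 holds because
$$\sum_\omega q'_\omega\psi(\omega)=\sum_i\langle f_i,q\rangle\psi(i)+\sum_i\big(M_i-\langle f_i,q\rangle\big)\psi(i)=\sum_iM_i\psi(i).$$
Property 3 follows from $|M_i|\le3/\mu$ and
$$\frac{q'_i}{q_i}-1=M_i\cdot\frac1{q_i}-\frac{\langle f_i^+,q\rangle}{q_i}+\frac{\langle f_i^-,q\rangle}{q_i}.\qquad∎$$

### B.2 Proof of Lemma 4.3

**Duality.** If $y$ is obedient, then $y$ is supported on $E$ and $\Phi(y)$ is supported on $I$. Hence $\langle\lambda,\Phi(y)\rangle\ge0$ for all $\lambda\in\Lambda$. Apply this first to the point mass at $(\omega,b(\omega))$, and then to an optimal $y$. We get
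$$g_\lambda(\omega)\ge0\qquad\text{and}\qquad\sum_\omega q_\omega g_\lambda(\omega)\ge\mathrm{OPT}(q)\qquad(\lambda\in\Lambda). \tag{3}$$

In a program over obedient measures, we may restrict the support to $E$ and treat the constraints $\Phi_j\ge0$ with $j\notin I$ as equalities. Their multipliers are then unrestricted in sign. Projecting a multiplier $\lambda$ orthogonally onto $W$ changes neither its inner products with $\phi(E)$ nor its coordinates in $I$. So in the dual we may let $\lambda$ range over $\Lambda$.

Strong duality now has two consequences. First, some $\lambda\in\Lambda$ has $\sum_\omega g_\lambda(\omega)=\mathrm{OPT}(\mathbf 1)=1$, so $P$ is nonempty. Second, the program (2), which is feasible and bounded, has value
$$\min_{\lambda\in\Lambda}\Big[\max\{0,\max_t\ell_t(\lambda)\}+\epsilon\mu\max_\omega g_\lambda(\omega)\Big]. \tag{4}$$

**$P$ is bounded.** By summing finitely many obedient measures, we obtain an obedient $\bar y$ that is positive on all of $E$, with $\Phi(\bar y)$ positive on all of $I$. A recession direction $v\in W$ of $P$ satisfies $\langle v,\phi(\omega,a)\rangle\le0$ on $E$ and $v_j\ge0$ on $I$. Thus
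$$0\ge\sum_{E}\bar y(\omega,a)\langle v,\phi(\omega,a)\rangle=\sum_{j\in I}v_j\Phi(\bar y)_j\ge0 .$$
Every term of both sums must vanish. So $v\perp W$, and hence $v=0$.

**Multipliers outside $P$.** For $\lambda\in\Lambda\setminus P$, the bracket in (4) exceeds $\epsilon\mu R=1/\mu$. By (1), this is at least $\mathrm{OPT}(q)$.

**Multipliers in $P$.** Property 1 of Lemma 4.2 and (3) give, for every round $t$ and every $\lambda'\in P$,
$$\ell_t(\lambda_t)=\sum_\omega q^t_\omega g_{\lambda_t}(\omega)\ge(1-\epsilon)\mathrm{OPT}(q),\qquad\ell_t(\lambda')\le\sum_\omega q_\omega^tg_{\lambda'}(\omega)\le\frac{2R}\mu .$$
If some $\ell_t$ is constant on $P$, the first inequality finishes the proof.

Otherwise, we use Grünbaum's theorem [Grü60]: a hyperplane through the centroid of a convex body leaves at most a $1-1/e<3/4$ fraction of the volume on either side. With $k=\dim P\le D$, it gives
$$\mathrm{vol}(P_{N+1})\le(3/4)^N\mathrm{vol}(P)<\gamma^k\mathrm{vol}(P).$$
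Fix $\lambda\in P$. The set $(1-\gamma)\lambda+\gamma P\subseteq P$ has volume $\gamma^k\mathrm{vol}(P)$. So one of its points, say $(1-\gamma)\lambda+\gamma\lambda'$, was cut off in some round $t$. Hence
$$(1-\gamma)\ell_t(\lambda)>\ell_t(\lambda_t)-\gamma\ell_t(\lambda')\ge(1-\epsilon)\mathrm{OPT}(q)-\epsilon\mu\ge(1-2\epsilon)\mathrm{OPT}(q).$$
The right side is positive, so $\ell_t(\lambda)\ge(1-2\epsilon)\mathrm{OPT}(q)$. This bounds (4) as required. ∎

### B.3 Proof of Lemma 4.4

Program (2) has $D+2\le A^2$ constraints besides nonnegativity. So a basic solution has at most $A^2$ nonzero variables. Fix a state $\omega$, and consider the vector $v\in\mathbb R^{\mathcal A}$ given by
$$v_a=\frac{y(\omega,a)}{q_\omega}=\sum_{t:\pi_t(\omega)=a}\theta_t\frac{q^t_\omega}{q_\omega}+y^0(\omega,a)\cdot\frac1{q_\omega}. \tag{5}$$
By Lemma 4.2, $v$ is a known affine function of $n\le3A^2$ ratios $z_1,\dots,z_n$ at $\omega$. Over all states, only $O(A^5)$ ratios occur. Before the state is drawn, run the public part of Lemma 3.3 for each of them, with $\eta=\epsilon\mu^2/(108A^2)$.

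In state $\omega$, the procedure works as follows. If $n=0$, set $\tilde v=v$. Otherwise choose $i\in\{1,\dots,n\}$ uniformly, and obtain $Z_i$ with one private query. Set
$$\tilde z_i=\hat z_i+n(Z_i-\hat z_i),\qquad\tilde z_j=\hat z_j\quad(j\ne i),$$
and let $\tilde v$ be (5) evaluated at $\tilde z$. Since $\mathbb E\tilde z=z$, we have $\mathbb E\tilde v=v$.

Lemma 3.3 implies $|z_j-\hat z_j|\le\eta\hat z_j$, and hence $\hat z_j\le2z_j$. So on every execution,
$$|\tilde z_j-z_j|\le(n+1)\eta\hat z_j\le4n\eta z_j\le\epsilon\mu^2z_j/9 .$$
By Property 3 of Lemma 4.2, the estimate of each $q^t_\omega/q_\omega$ is within $\epsilon$ of its true value. By Property 1, it therefore lies in $[1-2\epsilon,1+2\epsilon]$. The true reserve terms in (5) sum to at most $\epsilon$, so their estimates are nonnegative and sum to at most $2\epsilon$. Thus $\tilde v\ge0$ and $\sum_a\tilde v_a\le1+4\epsilon$.

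Recommend each action $a$ with probability $\tilde v_a/(1+4\epsilon)$, and recommend $b(\omega)$ with the remaining probability. The first part contributes mass
$$\frac{p_\omega v_a}{1+4\epsilon}=\frac{p_r\,y(\omega,a)}{1+4\epsilon}$$
to the pair $(\omega,a)$. ∎

### B.4 Proof of Theorem 4.1

**Correctness.** Fix $p\in\Delta_\mu$ and a public history arising under $p$. The joint law in Lemma 4.4 is a sum of obedient measures, so the policy is BIC. By Lemma 4.3 and homogeneity, its value is at least
$$\frac{1-2\epsilon}{1+4\epsilon}\,p_r\mathrm{OPT}(q)\ge(1-6\epsilon)\mathrm{OPT}(p).$$

**Query count.** Let $L=\log(A/\epsilon\mu)$. There are $O(A^2L)$ rounds, each with $O(A^3L)$ queries. Lemma 4.4 adds $O(A^5L)$ public queries and one private query.

**Runtime analysis.** Linear programming computes $\mathrm{OPT}(\mathbf 1)$, the sets $E$ and $I$, the affine hull of $P$, and the solution of (2). The estimator of Lemma 3.3 takes time polynomial in the input length and in its index $n$, which is geometrically distributed. Only the centroids remain.

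The proof of Lemma 4.3 needs only that each cut retain at most $3/4$ of the volume. By [BV04], if a convex body is in isotropic position and a point is within distance $1/10$ of its centroid, then every halfspace containing that point has at least a $1/e-1/10>1/4$ fraction of the volume. Averaging random-walk samples finds such a point in polynomial time, with exponentially small failure probability.

While $\mathrm{vol}(P_t)\ge\gamma^k\mathrm{vol}(P)$, the body $P_t$ has diameter at most $2^{\mathrm{poly}}$ and contains a ball of radius $2^{-\mathrm{poly}}$. These polynomials depend only on the input length. So the points can be rounded to one fixed grid in the affine hull of $P$, and bit lengths stay polynomial.

We cap the sampler's running time, and leave the loop if it does not return a point of $P_t$. Once the volume is below $\gamma^k\mathrm{vol}(P)$, the conclusion of Lemma 4.3 already holds, and later rounds only add variables to (2). An earlier sampling failure cannot affect incentives, because every feasible solution of (2) is obedient. Making the total failure probability at most $\epsilon$ gives a $7\epsilon$-universal policy. ∎

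## C Appendix for Section 5: Lower Bounds

We write beliefs without normalizing them. Once the state and all the sender's coins are fixed, a policy with $K$ queries is a decision tree of depth at most $K$ and degree at most $A$. For a designated state and action, $\mathrm{acc}(p)$ is the probability that the policy recommends that action in that state when the belief is $p$. For a universal policy, the joint law averaged over public histories is obedient.

### C.1 Proof of Theorem 5.1

The receiver may guess the state, earning $1$ if she is right and $0$ otherwise. She may instead take an action $c$ that pays $(1+\delta)/2$. The sender earns $1$ from $c$ and $0$ otherwise. Let $p\propto(1,s)$, with $s$ uniform on $[1,2]$. Pooling equal masses of the two states earns $2/(1+s)\ge2/3$.

A message with likelihoods $(\sigma_1,\sigma_2)\ne0$ makes $c$ optimal only if $|\sigma_1-s\sigma_2|\le\delta(\sigma_1+s\sigma_2)$. The values $s\in[1,2]$ satisfying this have measure $O(\delta)$. The message is sent with probability at most $\sigma_1+\sigma_2$, and these bounds sum to $2$ over all messages. So a fixed messaging policy earns $O(\delta)$ on average over $s$.

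For fixed coins, the sender chooses among at most $3^K$ messaging policies. Summing over them proves the bound. ∎

### C.2 Proof of Theorem 5.2

Decreasing $\mu$ or $\epsilon$ only strengthens the requirement, and adding strictly dominated actions changes nothing. So it suffices to prove each of the three terms in a separate game.

**Part 1: dependence on $A$.** There are $n=A-1$ states. Guess $i$ pays the receiver $\mathbb 1\{\omega=i\}$, and action $c$ pays her $1/n$. Let $u_S=\mathbb 1\{a=c\}$. Recommendation $c$ is obeyed exactly when $y(\cdot,c)$ is constant. Designate state $1$ and action $c$.

Draw $p$ uniformly from $[1,2]^n$, and let $p^j$ be $p$ with coordinate $j$ replaced by $1/8$. After normalization, all these beliefs lie in $\Delta_{1/(16A)}$. The policy's value at $p$ is $np_1\mathrm{acc}(p)$, while $\mathrm{OPT}(p)\ge n$. So a $\frac12$-universal policy has $\mathrm{acc}(p)\ge1/4$. Obedience gives $\mathrm{acc}(p^j)\le1/8$ for $j\ne1$.

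For fixed coins and almost every $p$, each query has a unique best response, and that response is a guess. If guess $j$ is never returned at $p$, then the execution at $p^j$ is identical. At most $K$ guesses are returned, so
$$\frac{n-1}8\ge\mathbb E\sum_{j\ne1}\mathrm{acc}(p^j)\ge\frac{n-1-K}4 .$$
Hence $K\ge(A-2)/2$.

**Part 2: dependence on $\epsilon$.** Let $\delta=9\epsilon$ and $w=(1,1,1,\delta)$. There are four states, and guess $i$ pays the receiver $w_i\mathbb 1\{\omega=i\}$. For $i=2,3,4$, action $c_i$ pays her the average of guesses $1$ and $i$. The sender earns $2$ at $(2,c_2)$ and $(3,c_3)$, earns $\delta$ at $(4,c_4)$, and earns $0$ elsewhere. Obedience forces $y(1,c_i)=w_i\,y(i,c_i)$. Designate state $4$ and action $c_4$.

Draw $s\in[1/3,2/3]$ and $v\in[1,2]$ uniformly and independently. Let
$$p^-=(1,s,1-s,v),\qquad p^+=(1+\delta,s,1-s,v).$$
Both normalize into $\Delta_{1/15}$. Pooling state $1$ with the other states shows that $\mathrm{OPT}(p^-)\ge2$ and $\mathrm{OPT}(p^+)\ge2+\delta$.

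The limited mass of state $1$ bounds the policy's value at $p^-$ by $2-\delta v\,\mathrm{acc}(p^-)$. The limited masses of states $2$ and $3$ bound its value at $p^+$ by $2+\delta v\,\mathrm{acc}(p^+)$. So $\epsilon$-universality gives $v\,\mathrm{acc}(p^-)\le2/9$ and $v\,\mathrm{acc}(p^+)\ge2/3$. Hence
$$\mathrm{acc}(p^+)-\mathrm{acc}(p^-)\ge2/9 .$$

Almost surely, a fixed query $x$ returns the guess with the largest $x_iw_ip_i$. Its answers at $p^-$ and $p^+$ can then differ only if $x_1>0$ and $x_iw_ip_i\in[x_1,(1+\delta)x_1]$ for some $i\ge2$. This event has probability $O(\delta)$. A union bound over the tree gives $7^K\cdot O(\delta)\ge2/9$, so $K=\Omega(\log(1/\epsilon))$.

**Part 3: dependence on $\mu$.** Let $m$ be a large integer. The states are a special state $\omega_0$ and the integer points $(i,j)$ with $0\le i\le m+1$ and $m<j\le4m^2$. Thus $d\le13m^3$. A point is *inner* if $1\le i\le m$, and *outer* otherwise.

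We use the standard grid family of $m^3$ lines $j=\alpha i+\beta$, with integers $1\le\alpha\le m$ and $m<\beta\le m+m^2$. Each line contains $m$ inner points and two outer points, which we call its *ends*. So there are $m^4$ incidences between the lines and the at most $4m^3$ inner points.

*The game.* Let $v=(1,i,j)$ at inner points, $v=-(1,i,j)$ at outer points, and $v=0$ at $\omega_0$. The receiver has six actions:

- Action $c$ pays $0$.
- Four actions pay $v_1$, $v_2$, $v_3$ and $-v_1-v_2-v_3$.
- The last action pays $1$ at $\omega_0$, pays $-1$ at inner points, and pays $0$ at outer points.

Assumption 2.1 holds, since $j>i\ge1$ at inner points. The sender earns $1$ at $(\omega_0,c)$ and $0$ elsewhere. Designate this pair. Recommendation $c$ is obeyed exactly when
$$\sum_\omega y(\omega,c)v(\omega)=0\qquad\text{and}\qquad y(\omega_0,c)\le\sum_{\omega\text{ inner}}y(\omega,c).$$

*The beliefs.* Given an inner point $z$ and a line $\ell$, put mass $\zeta=m^{-13}$ on every state. Then add mass $1$ to $\omega_0$, to $z$, and to each end of $\ell$. These beliefs normalize into $\Delta_{\zeta/5}$.

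Suppose $z\in\ell$. Then $z$ is a convex combination of the ends of $\ell$, so all the mass of $\omega_0$ can be assigned to $c$. A $\frac12$-universal policy therefore has $\mathrm{acc}\ge1/2$.

Suppose $z\notin\ell$. The functional $v_3-\alpha v_2-\beta v_1$ vanishes at $\omega_0$ and at the ends of $\ell$. It is a nonzero integer at $z$, and has absolute value at most $4m^2$ everywhere. Obedience thus forces $y(z,c)\le4m^2d\zeta$. Hence $\mathrm{acc}\le5m^2d\zeta\le65m^{-8}$.

There are at most $4m^6$ pairs $(z,\ell)$. So with probability at least $1-260/m^2$ over the coins, the tree at $\omega_0$ accepts no non-incident pair. For large $m$, some such tree also accepts at least $m^4/4$ incident pairs. Fix this tree.

*Counting.* Each leaf is described by at most $5K$ inequalities that are linear in the belief. The belief is the sum of a term depending on $z$ and a term depending on $\ell$. So each inequality has the form $f(z)\le g(\ell)$; a strict inequality can be put in this form by a small shift, since the sets are finite. The pairs reaching an accepting leaf are incident, so they form a bipartite graph with no $K_{2,2}$.

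We claim that a $K_{2,2}$-free bipartite graph on at most $2^h$ vertices, defined by a conjunction of $k$ such comparisons, has at most $2^h\binom{h+k}k$ edges. For $h=0$ there are no edges. For $k=0$ the graph is complete bipartite, so one side has at most one vertex.

Otherwise, sort the vertices by their values in the last comparison, with points first in ties. Split the list into two parts of size at most $2^{h-1}$. An edge between the parts must join a point in the lower part to a line in the upper part. For such pairs the last comparison holds automatically. By induction, the number of edges is at most
$$2\cdot2^{h-1}\binom{h-1+k}k+2^h\binom{h+k-1}{k-1}=2^h\binom{h+k}k .$$

Now take $h=\lceil\log_2(5m^3)\rceil$ and $k=5K$. The binomial theorem gives $\binom{h+k}k\le(9/8)^h9^k$. Therefore
$$m^4/4\le6^K\,9^{5K}\,(9/4)^h=6^K\,9^{5K}\cdot O(m^{3.6}),$$
and so $K=\Omega(\log m)$. Choosing $m=\lfloor(5\mu)^{-1/13}\rfloor$ gives $K=\Omega(\log(1/\mu))$. When $1/\mu$ or $1/\epsilon$ is bounded by a constant, the corresponding term is already covered by Part 1. ∎

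### C.3 Proof of Proposition 5.3

Let the receiver's three actions have payoff vectors $(1,-1,0)$, $(-1,1,0)$ and $(\delta,\delta,-\delta)$, for a small $\delta>0$. Call the last action $c$. The sender earns $1$ at $(3,c)$ and $0$ elsewhere. Designate this pair. Writing $y_i=y(i,c)$, recommendation $c$ is obeyed exactly when $|y_1-y_2|\le\delta(y_1+y_2-y_3)$.

Let $p=(1,s,1)$ and $p'=(1,s,12)$, with $s$ uniform on $[1,2]$. Since $\mathrm{OPT}(p)=1$, a $\frac12$-universal policy has $\mathrm{acc}(p)\ge1/2$. Obedience gives $y_3\le3$, so $\mathrm{acc}(p')\le1/4$.

A query $x$ distinguishes $p$ from $p'$ only if $(x_1,x_2)\ne0$ and $|x_1-sx_2|\le\delta(x_1+sx_2)$. This has probability $O(\delta)$. So $3^K\cdot O(\delta)\ge1/4$, and $K\to\infty$ as $\delta\to0$. ∎

## D Appendix for Section 6: Public Queries Only

### D.1 Proof of Theorem 6.1

Keep the normalization $\mathrm{OPT}(\mathbf 1)=1$, so that $\mathrm{OPT}(p)\ge\mu$. Let $\nu_a$ be a belief at which action $a$ has margin $\Gamma$. By Carathéodory's theorem, we may take $\nu_a$ to have at most $A$ states in its support.

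For any state $\omega$, recommending $a$ on the measure $\nu_a/2$ together with mass $\Gamma/2$ of $\omega$ is obedient. This uses mass at most $1$ of each state, so $u_S\le2/\Gamma$ everywhere.

Run Algorithm 1 with the smaller accuracy parameter $\eta=\epsilon\mu^4\Gamma/(160A^2)$ in Lemma 4.4. Let $\sigma$ be the messaging policy that it induces at the true belief. Let $\hat\sigma$ be the policy obtained by using the public estimates $\hat z$ in place of $\tilde z$. The bounds in Appendix B.3 show that $\hat\sigma$ is a valid policy.

Since $|\hat z_j-z_j|\le2\eta z_j$, the vector (5) changes by at most $20\eta/\mu^2$ in $\ell_1$ norm. Hence
$$\sum_a|\hat\sigma(a|\omega)-\sigma(a|\omega)|\le40\eta/\mu^2\qquad\text{for every }\omega .$$
So $\hat\sigma$ violates each obedience constraint by at most $40\eta/\mu^2\le\epsilon\mu^2\Gamma/(4A)$. Its value is within $80\eta/(\mu^2\Gamma)\le\epsilon\,\mathrm{OPT}(p)$ of the value of $\sigma$.

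We repair the violation by mixing in a strictly obedient policy, as in [ZIX21, LL25]. On the at most $A^2$ states in the supports of the $\nu_a$, use Lemma 3.2 to find $\hat q_\omega$ with $|q_\omega/\hat q_\omega-1|\le\Gamma/2$. In such a state, let $\sigma^+$ recommend each action $a$ with probability $\mu\nu_a(\omega)/(2A\hat q_\omega)$. These probabilities sum to at most $3/4$. With the remaining probability, and in all other states, $\sigma^+$ recommends $b(\omega)$.

Under $\sigma^+$, every obedience constraint has slack at least
$$\frac{p_r\,\mu}{2A}\Big(\Gamma-\frac\Gamma2\Big)\ge\frac{\mu^2\Gamma}{4A}.$$
Therefore $(1-\epsilon)\hat\sigma+\epsilon\sigma^+$ is BIC and earns $(1-O(\epsilon))\mathrm{OPT}(p)$. It is determined by $O(A^5\log^2(A/\epsilon\mu\Gamma))$ public queries. Rescaling $\epsilon$ completes the proof. ∎
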